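# Cryo-EM Covariance Eigenvolumes from Known Rotations in Nearly Optimal Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Katsevich, Katsevich and Singer estimate the covariance matrix of a heterogeneous molecule at resolution $K$ by solving a linear system with about $K^6$ unknowns, at a conjectured cost of $O(K^{9.5})$. We determine how far the cost of finding its leading eigenvectors can be lowered. We work in their model, which has known rotations, white Gaussian noise of known variance, no contrast transfer function, and images given by their expansion coefficients.

For viewing directions that cover the sphere at scale $1/K$, we construct a closed-form estimator that can be multiplied by a vector in time nearly linear in the size of the data. Given enough images and a lower bound on the nonzero eigenvalues, this yields the rank and range of a covariance matrix of bounded rank in nearly linear time. For two equally likely classes with signal-to-noise ratio $\rho\le K$ per image, accuracy $\epsilon$ costs $K^5(1+\rho)/(\epsilon\rho)^2$ operations up to logarithms. For large $K$ and small $\epsilon$ we prove a matching lower bound, even against algorithms that choose their rotations and linear measurements adaptively. We also show that preconditioning the projection covariance transform by the triangular area filter gives a condition number of exact order $\log^2K$.

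**Key words.** Cryo-electron microscopy, heterogeneity, principal component analysis, filtered backprojection, lower bounds, preconditioning

**AMS subject classifications.** 92C55, 44A12, 62H25, 65F08, 68Q17

## 1. Introduction

### 1.1. Principal components from projection images

Cryo-electron microscopy (cryo-EM) produces one noisy projection of each of many copies of a molecule. When the copies differ in shape, the leading eigenvectors of their covariance matrix, called *eigenvolumes*, describe the differences. Katsevich, Katsevich and Singer [12] showed how to estimate this matrix consistently. We use their discretization [12, §§3.2, 5.3, 5.4], written for real volumes.

Fix $K\ge2$. Let $V_k$ and $W_k$ be the restrictions of real homogeneous polynomials of degree $k$ to the sphere $S^2$ and to the unit circle, respectively. All integrals over spheres, circles and $SO(3)$ use the uniform probability measure. The spaces of volumes and images are
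$$V=\bigoplus_{k=0}^KV_k,\qquad W=\bigoplus_{k=0}^KW_k,$$
with dimensions $p=\binom{K+3}{3}$ and $q=\binom{K+2}{2}$. The index $k$ labels a radial basis function in Fourier space. A rotation $R$ with rows $R^1,R^2,R^3$ has viewing direction $\theta=R^3$, and its projection operator is
$$(P_Rv)_k(\varphi)=v_k(R^1\cos\varphi+R^2\sin\varphi).$$
This is $\sqrt2$ times the operator $\hat P$ of [12].

**Problem 1.1.** Let $X_1,\dots,X_n$ be i.i.d. in $V$, with mean $\mu_0$ and covariance $\Sigma_0$ of rank $r$. Assume that $\sup_R\|P_R(X_s-\mu_0)\|\le\tau$ almost surely. For given rotations $R_s$, write $P_s=P_{R_s}$ and
$$I_s=P_sX_s+E_s,$$
where the $E_s\sim\mathcal N(0,\sigma^2\mathrm{Id})$ are independent of each other and of the volumes. Given $\sigma$ and the pairs $(I_s,R_s)$, find $r$ and the range of $\Sigma_0$.

The input has about $nK^2$ entries and the output about $rK^3$, whereas $\Sigma_0$ has about $K^6$. We ask how many operations the problem requires.

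Operations are counted in exact real arithmetic. The letters $c,C$ denote positive absolute constants, $^*$ is the adjoint, and $\|\cdot\|$ is the Euclidean or operator norm. Matrices are paired by the Frobenius inner product.

### 1.2. Previous work

**Estimating the whole matrix.** The least-squares estimator of [12] requires inverting an operator which, for uniform rotations, tends to the *projection covariance transform*
$$L(\Sigma)=\int P_R^*P_R\,\Sigma\,P_R^*P_R\,dR. \tag{1.1}$$
Subject to conjectures on sparsity and conditioning, the inversion in [12] costs $O(K^{9.5})$. Andén, Katsevich and Singer [1] allowed nonuniform rotations and contrast transfer functions. Andén and Singer [2] lowered the total cost to $O(nK^4+\sqrt\kappa K^6\log K)$, where the condition number $\kappa$ is assessed empirically.

**Estimating only the eigenvolumes.** Tagare et al. [22], Punjani and Fleet [17], and Yadgar, Lederman and Shkolnisky [23] optimize nonconvex objectives by inexpensive iterations. Gilles and Singer [9] work with selected columns of the covariance matrix. These methods are effective in practice, but we know of no guarantee of both accuracy and nearly linear time for them.

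Dobriban, Leeb and Singer [6] analyze the principal components of the backprojections $P_s^*I_s$ when the matrices $P_s^*P_s$ commute. Here they do not commute, and that method targets $L(\Sigma_0)$, which can have the wrong eigenvectors. For example, let $v=v_0+v_1$ with unit vectors $v_k\in V_k$. The function $a=\|P_Rv_1\|^2$ is nonconstant with mean one. The components of $L(vv^*)v$ along $v_0$ and $v_1$ are $2$ and $1+\int a^2>2$, so $v$ is not an eigenvector.

**Lower bounds.** Lower bounds for principal components or covariances from partial observations appear in [4, 10]. The closest to ours is that of Saad-Falcon, Ancelin and Romberg [19], who allow two adaptive measurements per sample. Bounding the running time in Problem 1.1 requires handling tomographic measurements, any number of them per image, and returns to earlier images.

### 1.3. Our contribution

It is shown in [12, §3.1] that the continuous version of $L$ is inverted by the *triangular area filter* $|\xi_1\times\xi_2|$. After discretization this is no longer exact, which is why a linear system arises. We apply the filter to each image before backprojecting. This restores exactness. It also turns the filter into a convolution in the in-plane angle, so the estimator can act on a vector without being formed.

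1. If the viewing directions cover the sphere at scale $1/K$, a weighted filtered backprojection inverts the covariance data exactly (Proposition 2.2 and Lemma 2.3). The directions need not be uniform or random.
2. Given enough images and a lower bound on the nonzero eigenvalues, Problem 1.1 is solved in $(r+1)nK^2+r^2K^3$ operations, up to logarithms (Theorem 3.2).
3. For two equally likely classes with per-image signal-to-noise ratio at most $K$, this cost is minimax optimal up to logarithms when $K$ is large (Corollary 4.2). At fixed signal-to-noise ratio and fixed small error, the optimal exponent of $K$ is **five**. With the $n\approx K^3$ images used there, the bounds of [12] and [2] have exponents $9.5$ and at least $7$.
4. The discretized filter inverts $L$ up to a condition number of exact order $\log^2K$ (Theorem 5.1). Hence the linear system of [12] can itself be solved in $K^6$ operations, up to logarithms. For pure noise and ideally uniform directions, our estimator asymptotically loses no mean squared error relative to least squares.

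The identity behind the filter is a case of the Blaschke–Petkantschin formula, which is used for second-order statistics in stereology [11]. Our quadrature construction follows ideas of [13, 15]. The lower bound uses the logarithmic Sobolev inequality as in [3]. A similar $\log^2$ effect is known for boundary element preconditioners on open arcs [14].

Section 2 constructs the estimator and Section 3 gives the algorithm. Section 4 contains the lower bound, and Section 5 the comparison with least squares. The longer proofs are in Appendices A–C.

## 2. An estimator for Problem 1.1

### 2.1. An exact inversion formula

**Lemma 2.1.** *We have $\int P_R^*P_R\,dR=\mathrm{Id}$, $\operatorname{tr}P_R^*P_R=p$, and $\|P_R\|^2\le K+2$.*

*Proof.* A uniform point on a uniform great circle is uniform on $S^2$, which gives the first identity. The second follows because the trace does not depend on $R$.

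For $f\in V_k$, put $u=R^1\cos\varphi+R^2\sin\varphi$ and $g(\beta)=f(u\cos\beta+\theta\sin\beta)\cos\beta$. This is a combination of $k+2$ exponentials that are orthogonal on $[-\pi/2,\pi/2]$. Therefore
$$f(u)^2=g(0)^2\le\frac{k+2}{\pi}\int_{-\pi/2}^{\pi/2}g^2\,d\beta\le(k+2)\int_{-\pi/2}^{\pi/2}f(u\cos\beta+\theta\sin\beta)^2\,\frac{\cos\beta}{2}\,d\beta .$$
Averaging over $\varphi$ finishes the proof. ∎

On a great circle, the triangular area filter becomes
$$\psi(\varphi)=\frac\pi2|\sin\varphi|=\sum_{j\in\mathbb Z}a_je^{2ij\varphi},\qquad a_j=\frac1{1-4j^2},\qquad\sum_j|a_j|=2 .$$
An operator $B$ on $W$ has integral kernels $B_{kk'}(\varphi,\varphi')$. Define $F(B)$ by multiplying these kernels by $\psi(\varphi-\varphi')$ and projecting onto $W_k\otimes W_{k'}$. Equivalently,
$$F(B)=\sum_ja_jU_jBU_j^*, \tag{2.1}$$
where $U_j$ multiplies by $e^{2ij\varphi}$ and projects onto the complexification of $W$. Each $U_j$ is a contraction.

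Call positive weights $w_s$ *exact* if $\sum_sw_sf(\theta_s)=\int f$ for all spherical polynomials $f$ of degree at most $4K$.

**Proposition 2.2.** *For exact weights and every operator $\Sigma$ on $V$,*
$$\sum_sw_sP_s^*P_s=\mathrm{Id},\qquad\sum_sw_sP_s^*F(P_s\Sigma P_s^*)P_s=\Sigma . \tag{2.2}$$

*Proof.* Fix another operator $G$, and let $g(R)=\langle F(P_R\Sigma P_R^*),P_RGP_R^*\rangle$. This is a polynomial of degree at most $4K$ in the entries of $R$, so it involves only representations of $SO(3)$ of degree at most $4K$. It is also unchanged by in-plane rotations. Hence it is a spherical polynomial of degree at most $4K$ in $\theta$, and $\sum_sw_sg(R_s)=\int g\,dR$.

Let $x,y$ be independent uniform points on a uniform great circle. Their joint law is rotation invariant, and their angle $\gamma$ has density $1/\pi$ on $[0,\pi]$. For independent points on $S^2$, the angle has density $\frac12\sin\gamma$. Thus $(x,y)$ has density
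$$\mathcal K(x,y)=\frac{2}{\pi|x\times y|} \tag{2.3}$$
on $S^2\times S^2$. Since $\psi(\gamma)=1/\mathcal K(x,y)$,
$$\int g\,dR=\sum_{k,k'}\iint\mathcal K^{-1}\,\Sigma_{kk'}G_{kk'}\,\mathcal K\,dx\,dy=\langle\Sigma,G\rangle .$$
This proves the second identity. The first follows from Lemma 2.1, because $\langle P_Ru,P_Rv\rangle$ is likewise a spherical polynomial of degree at most $2K$. ∎

### 2.2. Constructing the weights

Project a uniform grid on the faces of a cube onto $S^2$. This gives cells $Z$ of diameter at most $c_0/K$ and measure $|Z|\asymp K^{-2}$, where $c_0$ is a small absolute constant. Let $n_Z$ count the viewing directions in $Z$, and define the *effective sample size*
$$\bar n=\min_Z n_Z/|Z| .$$
We assume that every cell is occupied. In particular, $n\ge cK^2$.

Suppose, for instance, that the directions are i.i.d. with density at least $b$, and that $n\ge Cb^{-1}K^2\log K$. Chernoff's bound and a union bound then give $\bar n\ge bn/2$ with probability at least $0.99$.

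**Lemma 2.3.** *There are exact weights with $w_s\le2/\bar n$. They can be computed to relative error $\epsilon'$ in $O(nK^2\log(2/\epsilon'))$ operations.*

With these weights, our estimators are
$$\mu_n=\sum_sw_sP_s^*I_s,\qquad\Sigma_n=\sum_sw_sP_s^*F\big(J_sJ_s^*-\sigma^2\mathrm{Id}\big)P_s,\qquad J_s=I_s-P_s\mu_n . \tag{2.4}$$
If $\mu_0$ is used in place of $\mu_n$, then $\Sigma_n$ is exactly unbiased by (2.2).

### 2.3. Accuracy of $\Sigma_n$

**Theorem 2.4.** *Let $\eta=(K^3\sigma^2+K^2\tau^2)(\log n)/\bar n$. With the weights of Lemma 2.3,*
$$\mathbb E\|\Sigma_n-\Sigma_0\|\le C\Big(\sqrt{(\sigma^2+\tau^2)\eta}+\eta\Big).$$

The bound does not depend on the rank. Lemma 2.3 and Theorem 2.4 are proved in Appendix A.

## 3. Using $\Sigma_n$ to determine the eigenvolumes

Fix $0<\epsilon\le1/4$. Let $0<\lambda\le\tau^2$ be a known lower bound on the nonzero eigenvalues of $\Sigma_0$. The notation $\tilde O$ hides fixed powers of $\log(n\Gamma/\epsilon)$, where $\Gamma=2+(\sigma^2+\max_s\|I_s\|^2)/\lambda$.

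### 3.1. Applying $\Sigma_n$ to a vector

**Lemma 3.1.** *There is a symmetric matrix $\Sigma_n'$ with $\|\Sigma_n'-\Sigma_n\|\le\epsilon\lambda/8$ that can be multiplied by any vector in $\tilde O(nK^2)$ operations, including all precomputation.*

*Proof.* We first treat the filter. For $J,g\in W$, the definition of $F$ gives
$$\big(F(JJ^*)g\big)_k=\operatorname{proj}_{W_k}\big[J_k\cdot(\psi*h)\big],\qquad h=\sum_{k'}J_{k'}g_{k'} . \tag{3.1}$$
The function $h$ is the same for every $k$, and it is a trigonometric polynomial of degree at most $2K$. Thus (3.1) takes $O(K)$ fast Fourier transforms of length $O(K)$. The operator $F(\mathrm{Id})$ is diagonal in the Fourier basis, with entries that are partial sums of the $a_j$.

Next we compute all the projections $P_su$ of a volume $u$. In spherical coordinates, $u_k$ is a bivariate trigonometric polynomial of degree at most $K$. Separation of variables gives its coefficients in $O(K^3)$ operations. The total over $k$ is $O(K^4)=O(nK^2)$.

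We need the values of $u_k$ at $O(K)$ equispaced points on each of $n$ circles. The nonuniform fast Fourier transform [8] computes them in $(K^2+nK)\log^{O(1)}(K/\epsilon')$ operations, with error at most $\epsilon'$ times the $\ell^1$ norm of the coefficients. It is a fixed linear map, and its adjoint has the same cost. We use that adjoint for backprojection.

The procedure therefore multiplies exactly by the symmetric matrix obtained from (2.4) with perturbed $P_s$ and $w_s$. We have $\sum w_s=1$, $\|P_s\|^2\le K+2$ and $\|F(B)\|\le2\|B\|$. So the perturbation of $\Sigma_n$ is at most $\epsilon'K^{O(1)}\Gamma\lambda$, and it suffices to take $\epsilon'=\epsilon/(K^{O(1)}\Gamma)$. ∎

### 3.2. Algorithm complexity

**Algorithm 1.**

1. Compute the weights, $\mu_n$, and the centered images $J_s$. Set $t=\lceil C\log(p/\epsilon)\rceil$.
2. For $i=1,2,\dots$, draw a standard Gaussian $g_i\in V$ and compute $z_i=(\Sigma_n')^tg_i$.
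3. Stop at the first $i$ for which the matrix $\big(\langle z_a,(\Sigma_n'-\frac\lambda2\mathrm{Id})z_b\rangle\big)_{a,b\le i}$ is not positive definite.
4. Return the number $i-1$ and the span of $z_1,\dots,z_{i-1}$.

We measure the distance between subspaces of equal dimension by the sine of their largest principal angle.

**Theorem 3.2.** *In Problem 1.1, suppose that*
$$\frac{\bar n}{\log n}\ge C\,\frac{(\sigma^2+\tau^2)(K^3\sigma^2+K^2\tau^2)}{\epsilon^2\lambda^2}. \tag{3.2}$$
*With probability at least $0.9$, Algorithm 1 returns $r$ and a subspace within distance $\epsilon$ of the range of $\Sigma_0$, using*
$$\tilde O\big((r+1)nK^2+r^2K^3\big)$$
*operations.*

*Proof.* By Theorem 2.4, Markov's inequality and Lemma 3.1, we have $\|\Sigma_n'-\Sigma_0\|\le\epsilon\lambda/4$ with probability at least $0.95$. On this event, $\Sigma_n'$ has $r$ eigenvalues that are at least $15\lambda/16$. The others have modulus at most $\lambda/16$.

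Let $H$ be the span of the top $r$ eigenvectors. A unit vector in $H$ equals $\Sigma_n'y$ with $\|y\|\le16/(15\lambda)$, so it is within $\epsilon/2$ of $\Sigma_0y$. Hence $H$ is within $\epsilon/2$ of the range of $\Sigma_0$.

Let $G_1$ and $G_2$ be the components of $[g_1,\dots,g_r]$ in $H$ and $H^\perp$. With probability at least $0.99$, we have $\|G_2\|\|G_1^{-1}\|\le Cp^3$. The distance from $\operatorname{span}(z_1,\dots,z_r)$ to $H$ is then at most $15^{-t}Cp^3\le\epsilon/2$.

On this span, the Rayleigh quotient of $\Sigma_n'$ is at least $\frac{15}{16}\cdot\frac{63}{64}\lambda-\frac1{16}\lambda>\lambda/2$. So the algorithm does not stop at any $i\le r$. It stops at $i=r+1$, because $\Sigma_n'-\frac\lambda2\mathrm{Id}$ has only $r$ positive eigenvalues.

The work consists of $(r+1)(t+1)$ multiplications by $\Sigma_n'$, together with $O(r^2p)$ operations for inner products and Cholesky updates. ∎

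## 4. A lower bound on the running time

Nearly linear time does not by itself imply optimality. An algorithm might use fewer images, or read only a well-chosen part of each. We now rule out both possibilities.

Take $\sigma=1$ and $X_s=\pm v$, with independent fair signs and
$$v\in\mathcal C_\rho=\Big\{v\in V:\ \|v\|^2\ge\rho/4,\ \ \sup_R\|P_Rv\|^2\le4\rho\Big\}.$$
Up to constants, $\rho$ is the energy of the heterogeneity in one whole image, in units of the noise variance. It is of order one in the two-class experiment of [12].

A *query algorithm* has an unlimited supply of particles. It chooses the rotation of each particle when it first uses that particle. A query names a particle $s$ and any $e\in W$, and receives $\langle e,I_s\rangle$. All choices may be randomized and may depend on earlier answers. An ordinary algorithm that performs $m$ operations on the images can be simulated with $O(m)$ queries.

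**Theorem 4.1.** *There are absolute constants $K_0,\epsilon_0>0$ such that the following holds for $K\ge K_0$, $0<\epsilon\le\epsilon_0$ and $\rho>0$. Suppose that an algorithm makes at most $m$ queries and, for every $v\in\mathcal C_\rho$, returns a line within distance $\epsilon$ of $\mathbb Rv$ with probability at least $3/4$. Then*
$$m\log(2m)\ge c\,\frac{K^5(1+\rho)}{\epsilon^2\rho^2}.$$

The proof is in Appendix B.

**Corollary 4.2.** *Let $K\ge K_0$, $\epsilon\le\epsilon_0$ and $\rho\le K$, and let images with independent uniform rotations be available. Up to fixed powers of its logarithm, the least number of operations that finds $\mathbb Rv$ to accuracy $\epsilon$, with probability $3/4$ for every $v\in\mathcal C_\rho$, is*
$$\frac{K^5(1+\rho)}{\epsilon^2\rho^2}.$$

*Proof.* The lower bound is Theorem 4.1. For the upper bound, take $\lambda=\rho/4$ and $\tau^2=4\rho$. Let $n$ be the least integer above $2$ with $n/\log n\ge CK^3(1+\rho)/(\epsilon\rho)^2$.

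Since $\rho\le K$, we have $n\ge CK^2\log K$. Thus $\bar n\ge n/2$ with probability at least $0.99$, and then (3.2) holds. Also, $\Gamma\le n^{O(1)}$ with probability at least $0.99$. Apply Theorem 3.2 with $r=1$, halting the algorithm if it exceeds the stated cost. ∎

## 5. Comparison with least squares

By (2.3), the operator $L$ multiplies each kernel $\Sigma_{kk'}(x,y)$ by $\mathcal K$ and projects onto $V_k\otimes V_{k'}$. Define $M$ in the same way, with $1/\mathcal K$ in place of $\mathcal K$. This is the discretized triangular area filter. Both operators are positive definite.

**Theorem 5.1.**

*(a) We have $L^{-1}\preceq M\preceq C(\log K)^2L^{-1}$. Moreover, $\lambda_{\max}(ML)\ge c(\log K)^2$.*

*(b) We have $\operatorname{tr}M=\pi^2p^2/8$, and $\operatorname{tr}(M-L^{-1})=o(p^2)$ as $K\to\infty$.*

The proof is in Appendix C. Part (b) forces $\lambda_{\min}(ML)\to1$. Hence the ratio of the extreme eigenvalues of $ML$ has exact order $\log^2K$.

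### 5.1. Inverting the projection covariance transform

**Corollary 5.2.** *Given $B$, the equation $L(\Sigma)=B$ can be solved to relative error $\epsilon$ in the energy norm in $O(K^6\log^3K\log(2/\epsilon))$ operations.*

*Proof.* Conjugate gradients preconditioned by $M$ needs $O(\log K\log(2/\epsilon))$ iterations.

The entries of $L$ and $M$ are unchanged if $\mathcal K^{\pm1}$ are replaced by their Legendre expansions in $x\cdot y$, truncated at degree $2K$. Each block can therefore be applied exactly by multiplication on a product of two spherical quadrature grids with $O(K^2)$ nodes each. This takes $O(K^2)$ spherical harmonic transforms, each costing $O(K^2\log^2K)$ [7]. There are $(K+1)^2$ blocks. ∎

The solution has order $K^6$ entries, so this cost is also optimal up to logarithms.

### 5.2. Statistical cost of the closed form

**Corollary 5.3.** *Suppose that the weights $w_s=1/n$ are exact, that $\Sigma_0=0$, and that the true mean is used for centering. Then the mean squared Frobenius error of $\Sigma_n$ is at most $1+o(1)$ times that of the estimator of [12], as $K\to\infty$. For each linear functional of the estimator, the ratio of variances is at most $C\log^2K$.*

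*Proof.* On symmetric matrices, $E_sE_s^*-\sigma^2\mathrm{Id}$ has covariance $2\sigma^4$ times the identity. The polynomial argument of Proposition 2.2 lets us replace the averages over $s$ by integrals over $R$. The least-squares estimator therefore has covariance $2\sigma^4L^{-1}/n$. For symmetric $G$,
$$\operatorname{Var}\langle\Sigma_n,G\rangle=\frac{2\sigma^4}n\int\|F(P_RGP_R^*)\|_F^2\,dR\le\frac{2\sigma^4}n\langle G,MG\rangle .$$
The inequality follows by dropping the projection in $F$ and using (2.3).

Theorem 5.1(a) now gives the variance ratio. On symmetric matrices, the trace of $M$ is at least $cp^2$, as the blocks with $k<k'$ show. By part (b), the trace of $M-L^{-1}$ there is $o(p^2)$. ∎

## 6. Discussion

In the model of [12], at fixed signal-to-noise ratio per image and fixed small error, the eigenvolume of two equally likely classes costs $K^{5+o(1)}$ operations. This is less than the cost of writing down the covariance matrix, and the exponent cannot be lowered.

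Our counts begin with the image coefficients. They do not include converting pixels to the particular radial basis of [12], or the discretization error of that step. The upper bounds use only that there are $O(K)$ radial channels, each of degree $O(K)$. They therefore also cover a representation by Fourier shells, whose coefficients are obtained from the pixels by one nonuniform Fourier transform per image.

We have not treated contrast transfer functions, errors in the rotations, or viewing distributions with empty regions. The methods of [2, 9, 23] apply to experimental data in ways that our theorems do not. We have also run no numerical experiments. A natural next step is to test Algorithm 1 as an initialization for nonconvex methods.

## Appendix A. The weights and the accuracy of $\Sigma_n$

**Proof of Lemma 2.3.** Let $\mathsf P_\ell$ denote the Legendre polynomials. Fix a smooth function $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. The kernel
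$$\Phi_D=\sum_\ell\chi(\ell/D)(2\ell+1)\mathsf P_\ell$$
reproduces spherical polynomials of degree at most $D$. By [5, §2.6],
$$\Big|\frac{d^i}{d\gamma^i}\Phi_D(\cos\gamma)\Big|\le CD^{2+i}(1+D\gamma)^{-3},\qquad i=0,1 .$$

For $D=16K$, the right side varies by a bounded factor over distances $c_0/K$. Hence $\sum_Z|Z|\operatorname{osc}_{x\in Z}\Phi_{16K}(x\cdot y)\le Cc_0$ for every $y$. Put $\omega_s=|Z|/n_Z$ when $\theta_s\in Z$. The reproducing property gives, for $f$ of degree at most $16K$,
$$\Big|\sum_s\omega_sf(\theta_s)-\int f\Big|\le\sum_Z|Z|\operatorname{osc}_Zf\le Cc_0\|f\|_{L^1}. \tag{A.1}$$

On polynomials $Q$ of degree at most $8K$, define
$$\Lambda Q(x)=\int Q(y)\Phi_{4K}(x\cdot y)\,dy,\qquad\Lambda_nQ(x)=\sum_s\omega_sQ(\theta_s)\Phi_{4K}(x\cdot\theta_s).$$
The integrand has degree at most $16K$ and $L^1$ norm at most $C\|Q\|_\infty$. For small $c_0$, (A.1) shows that $\Lambda-\Lambda_n$ has norm at most $1/3$ in the uniform norm.

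Thus $Q=\sum_{i\ge0}(\Lambda-\Lambda_n)^i1$ satisfies $\|Q-1\|_\infty\le1/2$ and $Q-\Lambda Q+\Lambda_nQ=1$. Integrate this identity against any $f$ of degree at most $4K$. The first two terms cancel, leaving
$$\sum_s\omega_sQ(\theta_s)f(\theta_s)=\int f .$$
Take $w_s=\omega_sQ(\theta_s)$. The series converges geometrically, and each term costs $O(nK^2)$ operations in the spherical harmonic basis. ∎

**Proof of Theorem 2.4.** Put $J_s^0=I_s-P_s\mu_0$, $\Delta=\mu_n-\mu_0$ and $\nu=\sigma^2+\tau^2$. Let $Y_j$ and $D_j$ be the matrices with columns
$$y_s=\sqrt{w_s}\,P_s^*U_jJ_s^0,\qquad d_s=\sqrt{w_s}\,P_s^*U_jP_s\Delta .$$
By (2.1) and (2.2),
$$\Sigma_n-\Sigma_0=\sum_ja_j\big[(Y_j-D_j)(Y_j-D_j)^*-\mathbb EY_jY_j^*\big]. \tag{A.2}$$
Since $\sum|a_j|=2$, it suffices to bound each bracket uniformly. We drop the index $j$.

*The sampling error.* We have $\mathbb EJ_s^0J_s^{0*}\preceq\nu\,\mathrm{Id}$, so $\|\mathbb EYY^*\|\le\nu$ by (2.2). Lemma 2.1 and the Gaussian tail bound give
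$$\log p\cdot\mathbb E\max_s\|y_s\|^2\le\frac{CK\log K}{\bar n}\big(\tau^2+\sigma^2(q+\log n)\big)\le C\eta .$$
Rudelson's lemma [18] states that, for fixed vectors and independent fair signs $\varepsilon_s$,
$$\mathbb E\Big\|\sum\varepsilon_sy_sy_s^*\Big\|\le C\sqrt{\log p}\,\max_s\|y_s\|\,\Big\|\sum y_sy_s^*\Big\|^{1/2}.$$
By symmetrization and Cauchy–Schwarz, $e=\mathbb E\|YY^*-\mathbb EYY^*\|$ satisfies $e\le C\sqrt{\eta(e+\nu)}$. Hence
$$e\le C(\sqrt{\nu\eta}+\eta),\qquad\mathbb E\|Y\|^2\le C(\nu+\eta). \tag{A.3}$$

*The error from the mean.* By (2.2), $P_s\Delta=\sum_tw_tP_sP_t^*J_t^0$. Its signal part is a sum of independent centered vectors of norms at most $w_t(K+2)\tau$, and $\sum w_t^2\le2/\bar n$. By Hoeffding's inequality in Hilbert space [16], its norm exceeds $u$ with probability at most $2\exp(-c\bar nu^2/(K\tau)^2)$.

The noise part is Gaussian with covariance at most $(2\sigma^2/\bar n)P_sP_s^*$, whose trace is $2\sigma^2p/\bar n$. A union bound over $s$ gives $\mathbb E\max_s\|P_s\Delta\|^2\le C\eta$.

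For every vector $u$,
$$\|D^*u\|^2\le\max_s\|P_s\Delta\|^2\sum_sw_s\|P_su\|^2=\max_s\|P_s\Delta\|^2\,\|u\|^2 ,$$
so $\mathbb E\|D\|^2\le C\eta$. The expected norm of a bracket in (A.2) is at most $e+\mathbb E(2\|Y\|\|D\|+\|D\|^2)$. Now apply (A.3) and Cauchy–Schwarz. ∎

## Appendix B. Proof of the lower bound

By Gram–Schmidt, we may assume that the queries made to any one image are orthonormal. We may also assume that there are exactly $m$ queries. Number the particles in order of first use. The *transcript* consists of the algorithm's random seed and the answers.

Let $f_v$ be the density of the transcript relative to its law at $v=0$. Set
$$\mathcal J(v)=\mathbb E_v\|\nabla_v\log f_v\|^2,\qquad\bar\rho(v)=\sup_R\|P_Rv\|^2 .$$

**Lemma B.1.** *For every $v$, we have $\mathcal J(v)\le CKm\min\{1,\bar\rho(v)\log(2m)\}$.*

*Proof.* Suppose that query $i$ applies $e_i$ to particle $s(i)$, and let $z_s$ be the sign of particle $s$. The answer is
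$$y_i=z_{s(i)}b_i+g_i,\qquad b_i=\langle e_i,P_{s(i)}v\rangle .$$
By orthonormality, $g_i$ is standard normal given the signs and the past. Let $T_s=\{i:s(i)=s\}$. Bessel's inequality gives $\sum_{i\in T_s}b_i^2\le\bar\rho$.

For a fixed transcript, averaging over the signs gives
$$f_v=\prod_s\cosh(H_s)\exp\Big(-\tfrac12\sum_{i\in T_s}b_i^2\Big),\qquad H_s=\sum_{i\in T_s}b_iy_i .$$
The score $\nabla_v\log f_v$ is therefore $\sum_s\Xi_s$, where
$$\Xi_s=P_s^*\sum_{i\in T_s}(y_i\tanh H_s-b_i)e_i .$$

Query $i$ changes only the factor belonging to $s(i)$. Hence $\Xi_s=\sum_i1_{\{s(i)=s\}}\xi_i$, where $\xi_i$ is the score of $y_i$ given the preceding transcript. The $\xi_i$ are martingale differences and $s(i)$ is predictable, so distinct $\Xi_s$ are orthogonal in $L^2$. By Lemma 2.1,
$$\mathcal J(v)\le(K+2)\,\mathbb E\sum_i\big(2g_i^2\tanh^2H_{s(i)}+8b_i^2\big). \tag{B.1}$$

Put $G_s=\sum_{i\in T_s}b_ig_i$. Then
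$$|\tanh H_s|\le\min(1,\bar\rho)+|G_s|\le\sqrt{\bar\rho}+|G_s| .$$
The exponential martingale gives $\mathbb Ee^{uG_s}\le e^{u^2\bar\rho/2}$ for all real $u$. Consequently $\mathbb E\max_{s\le m}G_s^4\le C\bar\rho^2\log^2(2m)$. Also, $\mathbb E(\sum g_i^2)^2\le3m^2$. Cauchy–Schwarz in (B.1) now yields $\mathcal J(v)\le CKm\bar\rho\log(2m)$.

Finally, the score is the conditional expectation, given the transcript, of $\sum_iz_{s(i)}g_iP_{s(i)}^*e_i$. This sum has second moment at most $(K+2)m$, which gives the other bound. ∎

**Proof of Theorem 4.1.** Let $v_0\in V_0$ be the constant $\sqrt\rho$, so that $\|P_Rv_0\|^2=\rho$ for every $R$. Draw
$$v=v_0+\delta g,\qquad\delta^2=16\epsilon^2\rho/p,$$
with $g$ standard Gaussian in $V$.

*The prior lies mostly in $\mathcal C_\rho$.* The function $h(\theta)=\|P_Rg\|^2-p$ is a spherical polynomial of degree at most $2K$. Therefore
$$\mathbb E\sup h^2\le(2K+1)^2\,\mathbb E\int h^2=2(2K+1)^2\|P_R^*P_R\|_F^2\le2(2K+1)^2(K+2)p\le Cp^2 .$$
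It follows that $\mathbb E\bar\rho(\delta g)\le C\epsilon^2\rho$ and $\mathbb E\bar\rho(v)\le C\rho$. For small $\epsilon_0$, we have $\bar\rho(\delta g)\le\rho/4$ with probability at least $0.9$. On that event, $v\in\mathcal C_\rho$ and $\|v\|\le2\sqrt\rho$.

*Success requires information.* With probability greater than $1/2$, the vector $v$ lies within Euclidean distance $2\epsilon\sqrt\rho$ of the returned line. For any fixed line, Anderson's inequality bounds the probability of this event by $\mathbb P(\chi^2_{p-1}\le p/4)\le e^{-cp}$. By data processing, the mutual information between $v$ and the transcript satisfies
$$\mathrm{MI}\ge cp/2-\log2\ge c'p$$
for $K\ge K_0$.

*Queries supply little information.* The Gaussian logarithmic Sobolev inequality states that $\operatorname{Ent}(f)\le\frac{\delta^2}2\mathbb E[\|\nabla f\|^2/f]$ under our prior. Apply it to $v\mapsto f_v$, and integrate over transcripts drawn at $v=0$. With Lemma B.1, this gives
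$$\mathrm{MI}\le\frac{\delta^2}2\,\mathbb E\mathcal J(v)\le C\,\frac{\epsilon^2\rho}p\,Km\min(1,\rho)\log(2m).$$
Comparing the two bounds and using $p\ge K^3/6$ proves the theorem. ∎

## Appendix C. The filter and the projection covariance transform

Both $L$ and $M$ preserve each block $V_k\otimes V_{k'}$. Let $\iota$ be its inclusion in $L^2(S^2\times S^2)$, and put $A=\mathcal K^{1/2}\iota$ and $B=\mathcal K^{-1/2}\iota$. On this block, $L=A^*A$, $M=B^*B$ and $B^*A=\mathrm{Id}$. Hence $M\succeq L^{-1}$, and
$$\lambda_{\max}(ML)=\|AB^*\|^2=\|\mathcal K^{1/2}\Pi\mathcal K^{-1/2}\|^2,\qquad\Pi=\iota\iota^* . \tag{C.1}$$

### C.1. The upper bound in Theorem 5.1(a)

The weight $\mathcal K$ is even in each variable. We may therefore enlarge $\Pi$ to the projection onto all functions of degree at most $k$ in $x$ and at most $k'$ in $y$.

We use the following estimate. For every spherical harmonic $Y$ and every cap $\Omega$ of radius $t$,
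$$\int_\Omega|Y|^2\le Ct\int_{S^2}|Y|^2 . \tag{C.2}$$
For degree $\ell$ and $t\ge1/\ell$, this is in [20, §4]. For smaller $t$, it follows from $\|Y\|_\infty^2\le(2\ell+1)\|Y\|_2^2$.

Let $d=\min(|x-y|,|x+y|)$, so that $\mathcal K\asymp1/d$. For $i\ge0$, let $\chi_i$ be the indicator of $\{2^{-i}<d\le2^{1-i}\}$. We claim that
$$\|\chi_i\Pi\chi_j\|\le C2^{-|i-j|/2}. \tag{C.3}$$

It suffices to treat $i\ge j+3$. Split the $i$th region into two pieces, on which $|x\mp y|\le2^{1-i}$. For a fixed sign, split the $j$th region into three pieces, on each of which one coordinate $u=x_a\mp y_a$ satisfies $|u|\ge2^{-j}/\sqrt3$. Let $\chi,\chi'$ indicate such a pair of pieces, and put $X=\chi\Pi\chi'$. Since $|u|\le2^{-j}/4$ on the first piece,
$$\|\chi[\Pi,u]\chi'\|=\|Xu-uX\|\ge\Big(\frac1{\sqrt3}-\frac14\Big)2^{-j}\|X\| .$$

Multiplication by $x_a$ changes harmonic degrees by one. Thus $[\Pi,x_a]=\Pi'[\Pi,x_a]\Pi'$, where $\Pi'$ projects onto degrees $k$ and $k+1$ in $x$. Applying (C.2) for each fixed $y$ gives $\|\chi_i\Pi'\|\le C2^{-i/2}$. The same argument applies to $y_a$. Hence $\|X\|\le C2^j2^{-i/2}2^{-j/2}$, which proves (C.3).

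The $(i,j)$ block of $\mathcal K^{1/2}\Pi\mathcal K^{-1/2}$ consequently has norm at most $C\min(1,2^{i-j})$. Set $i_0=\lceil2\log_2K\rceil$. By Schur's test, the rows $i\le i_0$ together have norm $O(\log K)$.

For the remaining rows, every $f$ in the range of $\Pi$ satisfies $\sup_x|f(x,y)|^2\le(K+1)^2\int|f(x,y)|^2dx$. Therefore
$$\iint_{d\le2^{-i_0}}\mathcal K|f|^2\le CK^22^{-i_0}\|f\|^2\le C\|f\|^2 .$$
Since $\mathcal K^{-1/2}$ is bounded, these rows have norm $O(1)$. Now apply (C.1). ∎

### C.2. The lower bound in Theorem 5.1(a)

Let $k=k'$ be the largest even integer not exceeding $K$. On even functions of $x\cdot y=\cos\gamma$, the projection $\Pi$ is the Legendre partial sum, and the weight $\mathcal K$ gives a multiple of $d\gamma$. By (C.1), it suffices to show that the operator on $L^2[0,\pi/2]$ with kernel
$$\big[D(\cos\alpha,\cos\beta)+D(\cos\alpha,-\cos\beta)\big]\sin\beta \tag{C.4}$$
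has norm at least $c\log k$. Here $D$ is the Christoffel–Darboux kernel.

Write $\mathsf Q_k=(\mathsf P_k-\mathsf P_{k+1})/(1-t)$, which is the Jacobi polynomial $\mathsf P_k^{(1,0)}$. Then
$$D(t,u)=\frac{k+1}2\,\frac{\mathsf P_k(t)(1-u)\mathsf Q_k(u)-(1-t)\mathsf Q_k(t)\mathsf P_k(u)}{t-u}.$$
For $a\in\{0,1\}$ and $1/k\le\gamma\le1$, [21, Theorem 8.21.13] gives
$$\mathsf P_k^{(a,0)}(\cos\gamma)=\frac{\cos\big((k+\frac{a+1}2)\gamma-\frac{2a+1}4\pi\big)+O(1/(k\gamma))}{\sqrt{\pi k}\,\sin^{a+1/2}(\gamma/2)\cos^{1/2}(\gamma/2)}. \tag{C.5}$$

Restrict (C.4) to $1/k\le\alpha\le k^{-1/2}$ and $2k^{-1/2}\le\beta\le1$. By (C.5) and the parity of the Legendre polynomials, it equals
$$\frac{k+1}2\,\mathsf P_k(\cos\alpha)\,\mathsf Q_k(\cos\beta)\sin\beta+O\Big(\frac{\alpha/\beta+\beta}{\sqrt{\alpha\beta}}\Big).$$
The error has Hilbert–Schmidt norm $O(\sqrt{\log k})$. By (C.5), both $\mathsf P_k(\cos\alpha)$ and $\mathsf Q_k(\cos\beta)\sin\beta$ have squared norm of order $(\log k)/k$ on their intervals. The main term has rank one, so its norm is of order $\log k$.

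This proves the bound for large $K$. For bounded $K$, it follows from $M\succeq L^{-1}$. ∎

### C.3. The traces in Theorem 5.1(b)

Let $e_{x,y}$ be the normalized reproducing kernel of $V_k\otimes V_{k'}$ at $(x,y)$. By rotation invariance, the normalized trace of any operator $T$ on this block is $\iint\langle e_{x,y},Te_{x,y}\rangle\,dx\,dy$. For $M$, it equals
$$\iint\mathcal K^{-1}=\frac\pi2\int_0^\pi\frac{\sin^2\gamma}2\,d\gamma=\frac{\pi^2}8 .$$

The reproducing kernel of $V_k$ is $\mathsf P_{k+1}'(x\cdot x')$. It is $O(\sqrt k)$ away from $x'=\pm x$, while its squared norm is of order $k^2$. Its normalized square is therefore a probability density that concentrates at $\pm x$. Since $\mathcal K$ is integrable and even in each variable, $\langle e_{x,y},Le_{x,y}\rangle\to\mathcal K(x,y)$ in $L^1$ as $\min(k,k')\to\infty$.

For unit vectors $e$, we have $\langle e,L^{-1}e\rangle\ge1/\langle e,Le\rangle$. By Fatou's lemma, the normalized trace of $L^{-1}$ on the block has limit inferior at least $\pi^2/8$. Since $L^{-1}\preceq M$, it converges to $\pi^2/8$.

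The blocks with $\min(k,k')\le\sqrt K$ have total dimension $o(p^2)$. Summing over blocks completes the proof. ∎
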